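# A Cyclic Peaceman-Rachford Splitting Method Whose Expected Error after One Shuffle Grows Only Logarithmically with the Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study splitting methods for linearly constrained convex programs with $m$ separable blocks, assuming that a saddle point exists and that the block subproblems are solved exactly. The error is the objective gap plus $R$ times the infeasibility, where $R$ bounds a multiplier. Let $D$ bound the initial distance to a solution in the constraint space. In high dimension, every deterministic method has worst-case error at least of order $\sqrt m\,DR/t$ after $mt$ block solves. Standard randomized methods avoid the factor $\sqrt m$ by drawing a new block at every step. We show that a single permutation, drawn independently of the problem and kept for all sweeps, reduces this factor to a logarithm. Our method is a cyclic Peaceman-Rachford scheme in which each block averages the multipliers of the others with inverse-square weights. Its under-relaxed version is strictly contractive for every order. Without relaxation, and with a suitable penalty parameter, the average of $t$ sweeps has expected error at most $(\pi^{-1}\ln m+0.6)DR/t$. The same bound holds for every order, without randomness, if the Gram matrix of the initial errors of the blocks satisfies an isotropy bound. On this class, in high dimension, we prove that the leading term $\pi^{-1}\ln m$ is optimal among all deterministic methods, including those that choose blocks adaptively.

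**Keywords.** Convex Programming, Peaceman-Rachford Splitting Method, Multi-block Models, Cyclic Order, Convergence Rate, Lower Bounds.

## 1 Introduction

Consider the convex minimization model with $m\ge2$ blocks

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\tag{1.1}$$

where $A_i\in\mathbb R^{n\times n_i}$, the functions $\theta_i$ are convex, and the sets $\mathcal X_i$ are closed and convex. A splitting method treats the blocks one at a time, through subproblems

$$\min\Big\{\theta_i(x_i)+\frac\beta2\|A_ix_i-a\|^2\ \Big|\ x_i\in\mathcal X_i\Big\},\qquad a\in\mathbb R^n,\ \beta>0.\tag{1.2}$$

Throughout, we assume that the Lagrangian of (1.1) has a saddle point $(x^*,\lambda^*)$ and that every subproblem (1.2) has a solution.

For $m=2$, the strictly contractive Peaceman-Rachford splitting method (SC-PRSM) of [11] alternates between the blocks and updates the multiplier after each one. He, Liu, Lu and Yuan [10] asked how to extend it to more blocks. They gave an example on which the direct cyclic extension fails, as the direct extension of the alternating direction method of multipliers (ADMM) does [6]. Their remedy forms two groups, decomposes the second group in Jacobi fashion, and adds proximal terms. Other convergent schemes with a fixed order include proximal Jacobi methods [7], hybrid methods [20], and graph-based splittings [3, 4, 14].

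These works settle convergence. What remains is the cost of having many blocks. Fix $R\ge\|\lambda^*\|$ and measure the error by

$$e_R(x):=\theta(x)-\theta(x^*)+R\,\Big\|\sum_iA_ix_i-b\Big\|.\tag{1.3}$$

Let $z^0=(z_1^0,\dots,z_m^0)$, with $\sum_iz_i^0=b$, be a starting guess for $(A_1x_1^*,\dots,A_mx_m^*)$, and let

$$\sum_i\|z_i^0-A_ix_i^*\|^2\le D^2.\tag{1.4}$$

Woodworth and Srebro [19] showed that deterministic methods for finite sums lose a factor $\sqrt m$ against randomized ones. The same obstruction holds for (1.1): after $mt$ block solves, a deterministic method can be left with error $\sqrt m\,DR/(8t)$ (Theorem 5.2). The randomized methods of [5, 9] avoid this factor by sampling a block anew at every step. They thereby give up the fixed sweep, and their contraction holds only in expectation.

Our first purpose is to show that the fixed sweep can be kept. Call weights $\omega_1,\dots,\omega_{m-1}\ge0$ *admissible* if $\omega_1>0$, $\omega_l=\omega_{m-l}$ and $\sum_l\omega_l=1$. Choose an order of the blocks once, and relabel them accordingly. For $k=0,1,\dots$, perform

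$$\left\{\begin{aligned}
&\text{for }i=1,\dots,m:\\
&\qquad \bar p_i^k=2\textstyle\sum_{j<i}\omega_{i-j}\,p_j^k,\\
&\qquad x_i^k\in\arg\min\big\{\theta_i(x_i)-(\bar p_i^k)^TA_ix_i+\tfrac\beta2\|A_ix_i-z_i^k\|^2\ \big|\ x_i\in\mathcal X_i\big\},\\
&\qquad p_i^k=\bar p_i^k-\beta(A_ix_i^k-z_i^k);\\
&z_i^{k+1}=z_i^k-\tfrac{2\alpha}\beta\Big(p_i^k-\textstyle\sum_{j\ne i}\omega_{|i-j|}\,p_j^k\Big),\qquad i=1,\dots,m,
\end{aligned}\right.\tag{1.5}$$

where $\alpha\in(0,1]$. The vector $p_i^k$ is the multiplier of block $i$. A sweep solves exactly one subproblem (1.2) per block. For $m=2$ and $\alpha=1$, (1.5) is the Peaceman-Rachford method for the dual problem. We propose the weights

$$\omega_l=\frac12\tan\frac{\pi}{2m}\Big(\cot\frac{(2l-1)\pi}{2m}-\cot\frac{(2l+1)\pi}{2m}\Big),\tag{1.6}$$

which tend to $1/(4l^2-1)$ as $m\to\infty$.

Suppose the order is a uniformly random permutation, independent of the problem, and $\beta$ is a suitable multiple of $R/D$. We prove that the average $\bar x^t$ of the first $t$ sweeps satisfies

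$$\mathbb E\,e_R(\bar x^t)\le\frac{C_mDR}{\alpha t},\qquad C_m:=\frac{\ln m}{\pi}+0.6\tag{1.7}$$

(Theorem 4.4). For a million blocks $C_m<5$, while the deterministic lower bound has the factor $125$. Once the order is drawn, the method is a deterministic nonexpansive iteration. It therefore also has last-iterate guarantees, with the same dependence on $m$. A sparse choice of weights needs only $O(\log m)$ vector operations per block and loses at most a factor $2.2$.

Our second purpose is to explain the logarithm. Let $G$ be the Gram matrix of the vectors $z_i^0-A_ix_i^*$. We call the problem *$D$-isotropic* if

$$G\preceq\frac{D^2}{m-1}\,I.\tag{1.8}$$

The only role of the shuffle is to make (1.8) true in expectation. For $D$-isotropic problems, (1.7) holds for every order. Conversely, in high dimension, every deterministic method with $mt$ block solves has error at least $\pi^{-1}(\ln m-\ln\ln m-6)DR/t$ on some $D$-isotropic problem (Theorem 5.3). The deterministic complexity of this class is thus determined, including its leading constant. We do not prove that the logarithm is necessary when the whole problem is independent of a random order.

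The template (1.5) is not new. It is a weighted graph Douglas-Rachford method of Bredies, Chenchene and Naldi [3] applied to the dual, as in Campoy, Lindstrom and López-Pastor [4]. Bassett and Barkley [1] design matrices for such methods by optimization. Section 3 follows the standard analysis of this family. The new results are the weights, the bound (1.7) and the matching lower bound. With uniform ring or complete-graph weights, the same analysis gives a factor of order $\sqrt m$ even after a shuffle.

The observation that a single shuffle acts on quantities evaluated at the solution comes from the analysis of stochastic gradient methods in [15]. For linear systems, one-time reordering is studied in [17], and ADMM with a new permutation in each sweep in [18]. Our logarithm is that of triangular truncation [12]. The constant $1/\pi$ also appears in factorizations of the prefix-sum matrix [8]. The lower bounds use the resisting-oracle technique of [16, 19].

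Section 2 collects notation. Section 3 proves convergence, and Section 4 proves the rates. Section 5 constructs the hard examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Optimality Conditions

A point $x_i\in\mathcal X_i$ solves (1.2) if and only if, with $p_i=\beta(a-A_ix_i)$,

$$\theta_i(y)-\theta_i(x_i)\ge p_i^T(A_iy-A_ix_i),\qquad\forall\,y\in\mathcal X_i.\tag{2.1}$$

A feasible $x^*$ and a vector $\lambda^*$ form a saddle point if and only if (2.1) holds for $(x_i^*,\lambda^*)$ and every $i$.

Write $r(x)=\sum_iA_ix_i-b$ and

$$\Delta(x,\lambda):=\theta(x)-\theta(x^*)-\lambda^Tr(x).$$

For $x\in\prod_i\mathcal X_i$ we have

$$e_R(x)=\max_{\|\lambda\|\le R}\Delta(x,\lambda)\ge\Delta(x,\lambda^*)\ge0.$$

If $R\ge2\|\lambda^*\|$, then $\|r(x)\|\le2e_R(x)/R$ and $|\theta(x)-\theta(x^*)|\le e_R(x)$. So (1.3) controls feasibility and the objective separately.

### 2.2 Some Matrices

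Matrices of size $m\times m$ act blockwise on $m$-tuples of vectors in $\mathbb R^n$, and $\langle p,u\rangle=\sum_ip_i^Tu_i$. For $c\in\mathbb R^m$ and $\lambda\in\mathbb R^n$, we write $c\lambda$ for the tuple $(c_i\lambda)_i$. The all-ones vector is $\mathbf 1$.

Let $W$ have zero diagonal and entries $W_{ij}=\omega_{|i-j|}$ for $i\ne j$. It is symmetric and circulant, and its rows sum to one. Let $W_<$ be its strictly lower triangular part, and set

$$M=\frac1\beta(I-W),\qquad Q=\frac1\beta(I-2W_<),\qquad H=M^\dagger,\qquad d_i=\frac{m+1-2i}{2m}.$$

Then $Q+Q^T=2M$. Since $\omega_1>0$, the matrix $M$ is positive semidefinite with kernel spanned by $\mathbf 1$. Hence $\|\cdot\|_H$ is a norm on tuples with sum zero.

With $u_i^k=A_ix_i^k$, the scheme (1.5) satisfies

$$u^k+Qp^k=z^k,\qquad z^{k+1}=z^k-2\alpha Mp^k,\tag{2.2}$$

and each pair $(x_i^k,p_i^k)$ satisfies (2.1). All $z^k$ lie in $\mathcal Z:=\{z\mid\sum_iz_i=b\}$.

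For $1\le j\le m-1$, let

$$s_j=\sin\frac{\pi j}m,\qquad\mu_j=\sum_l\omega_l\Big(1-\cos\frac{2\pi jl}m\Big).$$

The $\mu_j$ are the nonzero eigenvalues of $I-W$. Define

$$\kappa_1=\frac1{m-1}\sum_{j=1}^{m-1}\frac1{\mu_j},\qquad\kappa_2=\frac1m\sum_{j=1}^{m-1}\frac{\mu_j}{s_j^2}.\tag{2.3}$$

**Lemma 2.1** *For admissible weights,*

$$Q\mathbf 1=2Md,\qquad\operatorname{tr}H=\beta(m-1)\kappa_1,\qquad4d^TMd=\frac{\kappa_2}\beta,\qquad\|d\|^2=\frac{m^2-1}{12m}.$$

**Proof:** Because the rows of $W$ sum to one,

$$\beta(Q\mathbf 1-2Md)_i=\sum_{j\ne i}\omega_{|i-j|}\Big(\operatorname{sign}(j-i)-\frac{2(j-i)}m\Big)=\sum_{l=1}^{m-1}\omega_l\Big(1-\frac{2l}m\Big).$$

Here we substituted $l=j-i \bmod m$. The last sum is zero, since $\omega_l=\omega_{m-l}$.

The trace formula follows from the eigenvalues of $M$. The cyclic differences $d_i-d_{i+1}$ equal $1/m$ for $i<m$ and $1/m-1$ for $i=m$. Therefore the unitary Fourier coefficients of $d$ satisfy $4s_j^2|\hat d_j|^2=1/m$ for $j\ne0$, which gives the third identity. The last identity is a direct sum of squares. □

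## 3 Global Convergence

In this section the order is arbitrary and the weights are admissible. Put $u_i^*=A_ix_i^*$ and

$$z(\lambda):=u^*+Q\mathbf 1\lambda=u^*+2Md\,\lambda\in\mathcal Z.\tag{3.1}$$

**Lemma 3.1** *The vectors $u(z)$ and $p(z)$ produced by one sweep from $z\in\mathcal Z$ are uniquely determined and continuous in $z$. The map $Tz:=z-2Mp(z)$ is nonexpansive on $\mathcal Z$ in the $H$-norm, and $z(\lambda^*)$ is a fixed point of $T$.*

**Proof:** Apply (2.1) to solutions of (1.2) for two vectors $a,a'$ and add the inequalities. This gives

$$(p_i-p_i')^T(u_i-u_i')\ge0,$$

and hence $\|u_i-u_i'\|\le\|a-a'\|$. Induction on $i$ proves uniqueness and continuity.

By (2.2), the same inequalities give $\langle p-p',z-z'\rangle\ge\|p-p'\|_M^2$. Consequently,

$$\|Tz-Tz'\|_H^2=\|z-z'\|_H^2-4\langle p-p',z-z'\rangle+4\|p-p'\|_M^2\le\|z-z'\|_H^2.$$

Finally, $(x^*,\mathbf 1\lambda^*)$ satisfies (2.1) and $u^*+Q\mathbf 1\lambda^*=z(\lambda^*)$. By uniqueness, $p(z(\lambda^*))=\mathbf 1\lambda^*$, which $M$ annihilates. □

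**Lemma 3.2** *Let $(x,p)$ be produced by one sweep from $z\in\mathcal Z$, and let $z^+=z-2\alpha Mp$. For every $\lambda\in\mathbb R^n$,*

$$\Delta(x,\lambda)\le\langle p,z-z(\lambda)\rangle-\|p\|_M^2\tag{3.2}$$

*and*

$$\Delta(x,\lambda)\le\frac{\|z-z(\lambda)\|_H^2-\|z^+-z(\lambda)\|_H^2}{4\alpha}-(1-\alpha)\|p\|_M^2.\tag{3.3}$$

**Proof:** Let $q=p-\mathbf 1\lambda$. Summing (2.1) with $y=x_i^*$ gives $\Delta(x,\lambda)\le\langle q,u-u^*\rangle$. By (2.2) and (3.1),

$$u-u^*=z-z(\lambda)-Qq.$$

We have $\langle q,Qq\rangle=\|p\|_M^2$, and the components of $z-z(\lambda)$ sum to zero. This proves (3.2). Moreover,

$$\|z^+-z(\lambda)\|_H^2=\|z-z(\lambda)\|_H^2-4\alpha\langle p,z-z(\lambda)\rangle+4\alpha^2\|p\|_M^2.$$

Substituting this identity in (3.2) proves (3.3). □

**Theorem 3.3** *Let $\alpha\in(0,1)$ and $\beta>0$. For every order of the blocks,*

$$\|z^{k+1}-z(\lambda^*)\|_H^2\le\|z^k-z(\lambda^*)\|_H^2-\frac{1-\alpha}\alpha\|z^{k+1}-z^k\|_H^2.\tag{3.4}$$

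*Moreover, there is a saddle point $(x^\infty,\lambda^\infty)$ such that $A_ix_i^k\to A_ix_i^\infty$ and $p_i^k\to\lambda^\infty$ for all $i$.*

**Proof:** Take $\lambda=\lambda^*$ in (3.3), and use $\|z^{k+1}-z^k\|_H=2\alpha\|p^k\|_M$. This gives (3.4).

Since $z^{k+1}=(1-\alpha)z^k+\alpha Tz^k$, the Krasnosel'skiĭ-Mann theorem [2] shows that $z^k$ converges to a fixed point $z^\infty$ of $T$. There $Mp=0$, so $p=\mathbf 1\lambda^\infty$ for some $\lambda^\infty$. The tuple $u=z^\infty-2Md\,\lambda^\infty$ sums to $b$. Thus the subproblem solutions at $z^\infty$ form a saddle point with $\lambda^\infty$. Continuity of $u(\cdot)$ and $p(\cdot)$ completes the proof. □

## 4 Worst-case Convergence Rate

All rates below depend on the order through one number:

$$\Gamma:=\max_{\|\lambda\|\le R}\|z^0-z(\lambda)\|_H^2.\tag{4.1}$$

We first derive the rates in terms of $\Gamma$, and then estimate $\Gamma$.

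### 4.1 Ergodic and Nonergodic Rates for a Given Order

Let $\bar x^t=\frac1t\sum_{k=0}^{t-1}x^k$. By the *anchored variant* we mean (1.5) with its last line replaced by

$$z^{k+1}=\frac{z^0+(k+1)Tz^k}{k+2}.$$

**Theorem 4.1** *For every order, all admissible weights and all $t\ge1$, the following bounds hold.*

1. *If $\alpha\in(0,1]$, then $e_R(\bar x^t)\le\Gamma/(4\alpha t)$.*
2. *If $\alpha\in(0,1)$, then $e_R(x^{t-1})\le3\Gamma/\big(2\sqrt{\alpha(1-\alpha)t}\big)$.*
3. *The anchored variant satisfies $e_R(x^{t-1})\le3\Gamma/t$.*

**Proof:** For the first bound, sum (3.3) over $k<t$, use convexity of $\Delta(\cdot,\lambda)$, and maximize over $\|\lambda\|\le R$.

In the other two cases, nonexpansiveness gives $\|z^k-z(\lambda^*)\|_H\le\sqrt\Gamma$. For $\|\lambda\|\le R$, the triangle inequality through $z^0$ gives $\|z(\lambda^*)-z(\lambda)\|_H\le2\sqrt\Gamma$. Hence (3.2) implies

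$$e_R(x^k)\le3\sqrt\Gamma\,\|p^k\|_M.\tag{4.2}$$

For (1.5), the sequence $2\alpha\|p^k\|_M=\|z^{k+1}-z^k\|_H$ is nonincreasing, because the iteration map is nonexpansive. Summing (3.4) therefore yields

$$4\alpha(1-\alpha)\,t\,\|p^{t-1}\|_M^2\le\Gamma.$$

Together with (4.2), this proves the second bound.

For the anchored variant we use Lieder's theorem [13]. If $T$ is nonexpansive in a Hilbert space and has a fixed point $z^*$, then this iteration satisfies

$$\|z^k-Tz^k\|\le\frac{2\|z^0-z^*\|}{k+1}.$$

In our setting it gives $\|p^{t-1}\|_M\le\sqrt\Gamma/t$, and (4.2) proves the third bound. □

### 4.2 The Effect of One Shuffle

Call a random permutation $\sigma$ *pairwise uniform* if, for all $i\ne j$, the pair $(\sigma(i),\sigma(j))$ is uniform on the ordered pairs of distinct indices. A uniformly random permutation has this property. We consider two settings.

- **(S)** The problem, its saddle point and the guesses $z_i^0$ are fixed and satisfy (1.4). The order is pairwise uniform.
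- **(I)** The problem is $D$-isotropic. The order is arbitrary.

In setting (I), expectations may be omitted.

**Lemma 4.2** *In either setting,*

$$\mathbb E\,\Gamma\le\beta\kappa_1D^2+\frac{\kappa_2R^2}\beta+\sqrt2\,DR.\tag{4.3}$$

**Proof:** Let $\delta=z^0-u^*$, and let $G$ be its Gram matrix, with the blocks listed in the order used by the method. Since $\sum_i\delta_i=0$, we have $G\mathbf 1=0$.

In setting (S), all diagonal entries of $\mathbb EG$ are equal, and so are all off-diagonal entries. Thus

$$\mathbb EG=\frac{\operatorname{tr}G}{m-1}\Big(I-\frac1m\mathbf 1\mathbf 1^T\Big).$$

In both settings, therefore, $\mathbb EG\preceq\frac{D^2}{m-1}I$.

As $d\perp\mathbf 1$, we have $HMd=d$. Expanding (4.1) with (3.1) gives

$$\Gamma\le\operatorname{tr}(HG)+4R\sqrt{d^TGd}+4R^2d^TMd.$$

By Lemma 2.1, the first term has expectation at most $\beta\kappa_1D^2$, and the last term equals $\kappa_2R^2/\beta$. By Jensen's inequality, the middle term has expectation at most

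$$4DR\sqrt{\frac{m+1}{12m}}\le\sqrt2\,DR.\qquad\square$$

It remains to make $\kappa_1\kappa_2$ small. The ring has $\mu_j=2s_j^2$, and the complete graph has $\mu_j=m/(m-1)$. Both give $\kappa_1\kappa_2=(m^2-1)/(3m)$. The best choice lies between them.

Besides (1.6), we consider *dyadic weights*. Start from zero weights. For each integer $r\ge0$ with $2^r\le m/2$, add $2^{-r}$ to $\omega_{2^r}$ and to $\omega_{m-2^r}$. Then normalize the sum to one. At most $2\log_2m$ of these weights are nonzero.

**Proposition 4.3** *Let $\Lambda=\sum_{j=1}^{m-1}1/s_j$. All admissible weights satisfy*

$$\sqrt{\kappa_1\kappa_2}\ge\frac{\Lambda}{\sqrt{m(m-1)}}.$$

*The weights (1.6) are admissible and attain equality. The dyadic weights are within a factor $2.2$ of equality. Moreover,*

$$\frac{\Lambda}{2\sqrt{m(m-1)}}\le\frac{\ln m+3/4}\pi.\tag{4.4}$$

**Proof:** The first inequality is Cauchy-Schwarz applied to (2.3). Equality holds when $\mu_j$ is proportional to $s_j$.

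For odd $a$, summing a geometric series gives $\sum_{j=0}^{m-1}\sin(\pi aj/m)=\cot(\pi a/(2m))$. Hence the circulant matrix with eigenvalues $m\tan(\pi/(2m))\,s_j$, $0\le j<m$, has at offset $l$ the entry

$$\tan\frac\pi{2m}\sum_{j=0}^{m-1}s_j\cos\frac{2\pi jl}m=\frac12\tan\frac\pi{2m}\Big(\cot\frac{(2l+1)\pi}{2m}-\cot\frac{(2l-1)\pi}{2m}\Big).$$

This equals $1$ for $l=0$ and $-\omega_l$ otherwise. The weights (1.6) are positive and symmetric, and their sum telescopes to one. They are therefore admissible and attain equality.

For the dyadic weights we may omit the normalization, since it does not affect $\kappa_1\kappa_2$. By symmetry, assume $j\le m/2$ and put $y=\pi j/m$. Then

$$\mu_j=4\sum_{r:\,2^r\le m/2}2^{-r}\sin^2(2^ry).$$

Use $|\sin(2^ry)|\le\min\{1,2^rs_j\}$. Let $v\in(1/2,1]$ be the largest number $2^rs_j$, over all $r\ge0$, that does not exceed one. Summing two geometric series gives

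$$\mu_j\le4s_j\Big(2v+\frac1v\Big)\le12s_j.$$

For a lower bound, choose $r\ge0$ with $w=2^ry\in(\pi/4,\pi/2]$. Then $2^r\le m/2$. On this interval $\sin^2w\ge2w/\pi$, by concavity. Thus

$$\mu_j\ge\frac{4y\sin^2w}{w}\ge\frac8\pi s_j.$$

The loss in $\sqrt{\kappa_1\kappa_2}$ is at most $\sqrt{3\pi/2}<2.2$.

Finally, convexity of the cosecant gives

$$\Lambda\le\int_{1/2}^{m-1/2}\frac{dy}{\sin(\pi y/m)}=\frac{2m}\pi\ln\cot\frac\pi{4m}\le\frac{2m}\pi\ln\frac{4m}\pi.$$

Now (4.4) follows from $\sqrt{m/(m-1)}\le1+1/m$, $\ln(4/\pi)<1/4$ and $m^{-1}\ln(4m/\pi)<1/2$. □

We can now state the main result.

**Theorem 4.4** *Assume (S) or (I), with $D,R>0$. Use the weights (1.6) and $\beta=(R/D)\sqrt{\kappa_2/\kappa_1}$. Then $\mathbb E\,\Gamma\le4C_mDR$, where $C_m=\pi^{-1}\ln m+0.6$. In particular,*

$$\mathbb E\sup_{t\ge1}\,t\,e_R(\bar x^t)\le\frac{C_mDR}\alpha,\qquad\alpha\in(0,1],\tag{4.5}$$

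$$\mathbb E\sup_{t\ge1}\,\sqrt t\,e_R(x^{t-1})\le\frac{6C_mDR}{\sqrt{\alpha(1-\alpha)}},\qquad\alpha\in(0,1).$$

*The anchored variant satisfies*

$$\mathbb E\sup_{t\ge1}\,t\,e_R(x^{t-1})\le12C_mDR.$$

*With the dyadic weights and the corresponding $\beta$, all statements hold with $2.2\,C_m$ in place of $C_m$.*

**Proof:** For this $\beta$, Lemma 4.2 gives

$$\mathbb E\,\Gamma\le4DR\Big(\frac12\sqrt{\kappa_1\kappa_2}+\frac{\sqrt2}4\Big).$$

Apply Proposition 4.3 and the inequality $3/(4\pi)+\sqrt2/4<0.6$. The rates follow from Theorem 4.1, because $\Gamma$ does not depend on $t$. □

For the weights (1.6), the stated $\beta$ tends to $(\pi/2)R/D$ as $m\to\infty$. If $\beta$ is off by a factor $\gamma$, then (4.3) shows that the bounds grow by at most the factor $(\gamma+1/\gamma)/2$.

Very little randomness is needed. Add dummy blocks with $\theta_i=0$, $A_i=0$ and $z_i^0=0$ until the number of blocks is a power of two, $m'<2m$. This leaves $D$ and $R$ unchanged. Identify the indices with the field of $m'$ elements. A uniformly chosen map $i\mapsto ai+c$ with $a\ne0$ is pairwise uniform. So Theorem 4.4 holds, with $C_{2m}$ in place of $C_m$, for a choice among fewer than $4m^2$ orders.

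## 5 Hard Examples

In this section $A_i=I$, $\mathcal X_i=\mathbb R^n$, $b=0$ and $z^0=0$. A *deterministic method with $N$ calls* works as follows. At call $k$ it chooses a block $i_k$, a vector $a^k$ and a parameter $\beta_k>0$, as arbitrary functions of the previous answers. It receives the solution of (1.2) and the value of $\theta_{i_k}$ there. After $N$ calls it returns an arbitrary point $\hat x$.

The method may know $m$, $N$, $D$ and $R$. This model includes (1.5) with a given order and the schemes of [10]. We assume throughout this section that

$$N\ge m,\qquad n\ge2N+3m.$$

### 5.1 The Construction

For $F:\mathbb Z\to\mathbb R$, write $\nabla F(k)=F(k)-F(k-1)$.

**Lemma 5.1** *Fix a deterministic method with $N$ calls and an integer $L$ with $1\le L\le m/2$. There is a partition of $\{1,\dots,N\}$ into possibly empty sets $T_1,\dots,T_m$ with the following property.*

*Suppose that functions $F_i:\mathbb Z\to\mathbb R$ and numbers $g_i\ge0$ satisfy*

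- *$\sum_iF_i=0$;*
- *$F_i(k)=0$ for $k\le1-L$ and for $k\ge N+L$;*
- *$F_i(k)\le-g_i$ for $k\in T_i$.*

*Let $G^F_{ij}=\sum_k\nabla F_i(k)\nabla F_j(k)$. Then, for every $\eta>0$, there is a problem with polyhedral $\theta_i$ and a saddle point such that $\|\lambda^*\|\le R$, $G\preceq G^F+\eta I$, and*

$$e_R(\hat x)\ge\frac R{\sqrt{N+2L}}\sum_ig_i.\tag{5.1}$$

**Proof:** Let $\nu=R/\sqrt{N+2L}$. We choose orthonormal vectors $v_l$, $2-L\le l\le N+L$, and put

$$c_k=\nu\sum_{l=2-L}^kv_l.$$

*The run.* Choose the $v_l$ with $l\le0$ at the start. At call $k$, choose $v_k$ orthogonal to $a^1,\dots,a^k$ and to the earlier $v_l$. Answer the call using the function

$$\theta^{(k)}(y)=\max\{c_\tau^Ty\mid\tau\le k,\ i_\tau=i_k\}.$$

This defines the run, the output $\hat x$, and the sets $T_i=\{k\mid i_k=i\}$.

*The problem.* Choose the remaining $v_l$ and further vectors $f_1,\dots,f_m$ so that the entire family is orthonormal. Require these new vectors to be orthogonal to all $a^k$ and all $\hat x_i$. The dimension assumption permits this. Put $c_*=c_{N+L}$, so that $\|c_*\|\le R$. For $K>0$, define

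$$\theta_i(y)=\max\Big\{\max_{\tau\in T_i}c_\tau^Ty,\quad(c_*+Kf_i)^Ty,\quad c_*^Ty-\nu g_i\Big\}.$$

*Consistency of the answers.* The answer at call $k$ has the form $y=a^k-p/\beta_k$, where $p$ is a convex combination of vectors $c_\tau$ with $\tau\le k$. It is therefore orthogonal to every $f_i$ and to every $v_l$ with $l>k$.

At $y$, each piece of $\theta_{i_k}$ that is absent from $\theta^{(k)}$ has value at most $c_k^Ty\le\theta^{(k)}(y)$. Here we use $g_i\ge0$. So $\theta_{i_k}\ge\theta^{(k)}$ everywhere, with equality at $y$. Hence $y$ is also the correct answer for $\theta_{i_k}$, and the reported value is correct.

*The saddle point.* Set

$$x_i^*=\sum_l\nabla F_i(l)\,v_l+\frac\nu K\Big(-g_if_i+\frac1{m-1}\sum_{j\ne i}g_jf_j\Big).$$

These vectors sum to zero. They satisfy

$$c_\tau^Tx_i^*=\nu F_i(\tau),\qquad c_*^Tx_i^*=0,\qquad Kf_i^Tx_i^*=-\nu g_i.$$

Thus $\theta_i(x_i^*)=-\nu g_i$, and the last piece of $\theta_i$ is active at $x_i^*$. It follows that $(x^*,c_*)$ is a saddle point. Its Gram matrix is $G^F+O(K^{-2})$, so the required matrix bound holds for large $K$.

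*The error.* Since $\hat x_i\perp f_i$, we have $\theta_i(\hat x_i)\ge c_*^T\hat x_i$. Therefore

$$\theta(\hat x)+R\Big\|\sum_i\hat x_i\Big\|\ge0.$$

Subtracting $\theta(x^*)=-\nu\sum_ig_i$ proves (5.1). □

### 5.2 General Problems

The next theorem is the counterpart, for the error (1.3), of the deterministic bound in [19]. We include it so that all comparisons are made in one model.

**Theorem 5.2** *For every deterministic method with $N$ calls, there is a problem satisfying (1.4) and $\|\lambda^*\|\le R$ for which*

$$e_R(\hat x)\ge\frac{m^{3/2}DR}{8N}.$$

*For a randomized method with $S$ equally likely seeds, there is such a problem with $\mathbb E\,e_R(\hat x)\ge m^{3/2}DR/(8SN)$.*

**Proof:** Apply Lemma 5.1 with $L=\lfloor m/2\rfloor\ge m/3$. Define

$$V_i(k)=\max\{0,L-\operatorname{dist}(k,T_i)\},\qquad\bar V=\frac1m\sum_iV_i,\qquad F_i=\rho(\bar V-V_i),$$

where $V_i=0$ if $T_i$ is empty, and $\rho=0.9D/\sqrt{2LN}$. The first two conditions of the lemma are immediate.

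The $T_i$ are disjoint, so $\sum_iV_i(k)\le\sum_{\tau\in\mathbb Z}\max\{0,L-|k-\tau|\}=L^2$. For $k\in T_i$ this gives

$$F_i(k)\le\rho\Big(\frac{L^2}m-L\Big)\le-\frac{\rho L}2=:-g_i.$$

Each $\nabla V_i$ takes values in $\{0,\pm1\}$ and has at most $2L|T_i|$ nonzero values. Subtracting the mean does not increase a sum of squares. Hence $\operatorname{tr}G^F\le2LN\rho^2<D^2$, and (1.4) holds for small $\eta$.

Since $N+2L\le2N$, inequality (5.1) gives

$$e_R(\hat x)\ge\frac{0.9\,m\sqrt L\,DR}{4N}\ge\frac{m^{3/2}DR}{8N}.$$

For the last assertion, apply this bound to one fixed seed. The error is nonnegative for all other seeds. □

Thus any method that matches (1.7) with $\alpha=1$ on all problems needs at least $\sqrt m/(8C_m)$ equally likely seeds. In view of Section 4.2, the number of random bits needed for this guarantee is of order $\log m$.

### 5.3 Isotropic Problems

**Theorem 5.3** *Suppose $\ln m-\ln\ln m>6$. For every deterministic method with $N$ calls, there is a $D$-isotropic problem with $\|\lambda^*\|\le R$ for which*

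$$e_R(\hat x)\ge\frac{\ln m-\ln\ln m-6}\pi\cdot\frac{mDR}N.$$

**Proof:** Let $\varepsilon=1/\ln m<1/6$, and apply Lemma 5.1 with $L=\lfloor\varepsilon m\rfloor$. We replace the triangular profile of the preceding proof by a logarithmic one.

*The profile.* For $0\le l<L$ let $h_l=\frac1{l+1/2}-\frac1L>0$, and put

$$\varphi(k)=\sum_{l=|k|}^{L-1}h_l.$$

Then $\varphi\ge0$, and $\varphi(k)=0$ for $|k|\ge L$. Also,

$$\varphi(0)\ge\ln(2L+1)-1\ge\ln(\varepsilon m)-1,\qquad\sum_k\varphi(k)=\sum_l(2l+1)h_l=L.\tag{5.2}$$

We have $\nabla\varphi(-l)=h_l$ and $\nabla\varphi(l+1)=-h_l$. The Fourier transform of $\nabla\varphi$ at $\xi$ therefore has modulus

$$\pi\,\Big|\frac4\pi\sum_{l=0}^{L-1}\Big(1-\frac{2l+1}{2L}\Big)\frac{\sin((2l+1)\xi/2)}{2l+1}\Big|.$$

The expression inside the bars is a Fejér mean of the square wave $\operatorname{sign}(\sin y)$, evaluated at $y=\xi/2$. Its modulus is at most one. By Parseval's identity,

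$$\|\nabla\varphi*w\|_2\le\pi\|w\|_2\qquad\text{for all }w\in\ell^2(\mathbb Z).\tag{5.3}$$

*The functions $F_i$.* Let $N_i=|T_i|$ and $\mathcal I=\{i\mid N_i\le N/(\varepsilon m)\}$. Then $m_1:=|\mathcal I|\ge(1-\varepsilon)m$. For $i\notin\mathcal I$, set $F_i=0$ and $g_i=0$. For $i\in\mathcal I$, set

$$J_i=\Big(N_i+\frac{\varepsilon N}m\Big)^{-1/2},\qquad V_i=J_i\,(\varphi*1_{T_i}),\qquad F_i=\rho(\bar V-V_i),$$

where $\bar V=m_1^{-1}\sum_{j\in\mathcal I}V_j$ and $\rho=D/(\pi\sqrt m)$. The first two conditions of Lemma 5.1 hold.

For $i,j\in\mathcal I$ we have $J_j/J_i\le\sqrt2/\varepsilon$. Disjointness of the $T_j$ and (5.2) give

$$\bar V(k)\le\frac L{m_1}\max_{j\in\mathcal I}J_j\le\frac{\sqrt2}{1-\varepsilon}J_i\le2J_i.$$

For $k\in T_i$ we have $V_i(k)\ge J_i\varphi(0)$. Hence the third condition holds with

$$g_i=\rho J_i\big(\ln(\varepsilon m)-3\big)\ge0.$$

*Isotropy.* Let $y\in\mathbb R^m$, and let $\bar y$ be the mean of its entries over $\mathcal I$. By (5.3) and disjointness,

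$$\begin{aligned}
y^TG^Fy&=\rho^2\Big\|\nabla\varphi*\sum_{i\in\mathcal I}(y_i-\bar y)J_i1_{T_i}\Big\|_2^2\\
&\le\rho^2\pi^2\sum_{i\in\mathcal I}(y_i-\bar y)^2J_i^2N_i\ \le\ \frac{D^2}m\|y\|^2.
\end{aligned}$$

With $\eta=D^2/(m(m-1))$, the problem given by Lemma 5.1 satisfies (1.8).

*The error.* Convexity of $s\mapsto s^{-1/2}$ gives

$$\sum_{i\in\mathcal I}J_i\ge\frac{m_1^{3/2}}{\sqrt{(1+\varepsilon)N}}.$$

Also $N+2L\le(1+2\varepsilon)N$. Therefore (5.1) yields

$$e_R(\hat x)\ge\frac{(1-\varepsilon)^{3/2}}{\sqrt{(1+\varepsilon)(1+2\varepsilon)}}\cdot\frac{\ln(\varepsilon m)-3}\pi\cdot\frac{mDR}N.$$

The first factor is at least $1-3\varepsilon$, and

$$(1-3\varepsilon)\big(\ln(\varepsilon m)-3\big)\ge\ln m-\ln\ln m-6.$$

This proves the theorem. □

Combining Theorem 5.3 with (4.5) for $\alpha=1$ gives the following statement.

**Corollary 5.4** *Let $n\ge2mt+3m$. Among deterministic methods with $mt$ calls, the smallest worst-case error on $D$-isotropic problems with $\|\lambda^*\|\le R$ is*

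$$\Big(\frac1\pi+o(1)\Big)\frac{DR\ln m}t\qquad(m\to\infty),$$

*uniformly in $t\ge1$. This value is attained, up to the $o(1)$ term, by the average $\bar x^t$ of (1.5) with $\alpha=1$, the parameters of Theorem 4.4, and any fixed order.*

## 6 Conclusions

The Peaceman-Rachford method has a cyclic, strictly contractive extension to any number of blocks whose expected error after one shuffle grows only like $\ln m$. Deterministic methods must lose a factor $\sqrt m$ on general problems in high dimension. Two ingredients remove most of this loss. The shuffle makes the Gram matrix of the initial errors isotropic on average. The inverse-square weights then balance the cost of the primal error against that of the multiplier at every frequency of the sweep. On isotropic problems, no deterministic method has a better leading term, whatever rule it uses to select blocks.

One question remains open. The examples of Theorem 5.3 are built with knowledge of the order, subject only to the bound on their Gram matrix. They show that the logarithm cannot be removed by using that bound alone. They do not exclude a better guarantee for a once-shuffled method when the entire problem is fixed before the shuffle.
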